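\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}

\title{Can Connectivity-Preserving Networks Learn\\ All Connected Decision Regions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees that a pyramidal network has connected decision regions are proved one layer at a time, and they have been extended from one activation function to the next. Is there a choice of layers that keeps such a guarantee and learns every pair of connected classes? We prove that in input dimension $d\ge3$ there is none. Fix any finite list of continuous layer types built from arithmetic, comparisons and functions such as $\exp$ and $\operatorname{erf}$. Allow all weights, any depth, and arbitrary invertible layers in between. Then some connected solid with connected boundary is not separated from its surroundings by any such network whose hidden layers have width at most $d$ and preserve connectivity. In $\R^3$ the solid is a ball with a knotted hole. The theorem is false in the plane, and it is false if a single layer may grow with the data. The obstruction is caused by preserving connectivity: without that requirement, one fixed activation on pairs of units learns every ball with a knotted hole.
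\end{abstract}

\section{Introduction}

Deep networks are used as classifiers throughout science and engineering, and a growing theory tries to read their behavior from their architecture. One part of this theory concerns representation power under structural constraints. Another concerns the shape of the regions assigned to the classes. This paper is about the point where the two meet.

On the first subject, a constrained architecture often turns out to be universal within its constraint. Compositions of simple invertible layers approximate diffeomorphisms \cite{teshima}, and leaky ReLU layers of width $d$ suffice for this in $\R^d$ \cite{hwang}. For Lipschitz networks, universality is obtained from a fixed activation that acts on groups of units \cite{anil}.

On the second subject, Fawzi et al.\ \cite{fawzi} observed that the decision regions of image classifiers appear to be connected. Nguyen, Mukkamala and Hein \cite{nmh} proved connectivity for pyramidal networks with activations such as leaky ReLU. Le and Phung \cite{lp} sought a general principle for designing networks with connected regions, and gave conditions on the weights for ReLU, sigmoid, tanh, softplus and ELU. These proofs start from a convex set of outputs and pull it back, checking at each layer that it stays connected.

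The resulting networks miss some connected classes. At width $d$, the usual monotone activations cannot produce a bounded region \cite{hs,johnson,beise}, and Ren and Lim \cite{rl} showed that they cannot separate manifolds with nonzero linking number. In the other direction, leaky ReLU networks separate classes that lie in disjoint balls \cite{yzz}. The negative results, however, are about coordinatewise activations, and one other layer with connected level sets can defeat the standard examples. The Euclidean norm separates concentric spheres. The distance to a round circle separates that circle from any ring linked with it. There are even maps of $\R^3$ onto itself with connected fibres that shrink two linked circles to two points \cite{bing}, and such maps can be composed. So a well-chosen finite set of layers might do for connectivity what leaky ReLU does for invertibility.

Our main result, Theorem~\ref{thm:main}, shows that no such set exists when $d\ge3$. It covers scalar and vector activations, normalization layers, and residual or attention blocks of any fixed size, under any constraint on the weights that makes the hidden layers preserve connectivity. It needs only two classes. We also treat networks of arbitrary width in which every linear classifier on every hidden layer has connected regions, and we show that the hypotheses are needed. To our knowledge this is the first obstruction that applies to all such layer types at once.

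The proof is a conservation law. In $\R^3$ the conserved quantity comes from a root of the Alexander polynomial of a knot. A fixed layer type has boundedly many kinds of fibres, so it cannot detect a rational root with a large numerator, and it cannot remove many copies of that root at once. The invariant passes through each layer without loss, which is why depth does not help.

Several ingredients are borrowed. Viewing narrow networks through knot theory goes back to Olah \cite{olah}. Ren and Lim announce a sequel on finer invariants, which we have not seen. The splitting of cohomology under maps of degree one is classical, as are twisted Alexander invariants \cite{milnor}. Bounding the topology of a space by the strata of a map is a theme of Gromov \cite{gromov}. Our examples for $d\ge4$ imitate the knots of Cappell and Shaneson \cite{cs}.

\section{Related Background}

We fix the class of networks, collect the facts about maps that we use, and recall the known connectivity results.

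\subsection{Feedforward Neural Networks}

A network with input dimension $n_0=d$ has continuous hidden layers $\rho_l:\R^{n_{l-1}}\to\R^{n_l}$ for $1\le l\le L$, followed by an affine readout. Its \emph{feature maps} are $f_l=\rho_l\circ\dots\circ\rho_1$, and $f_0$ is the identity. It is \emph{narrow} if $n_l\le d$ for all $l$. Pyramidal networks, for which $d\ge n_1\ge\dots\ge n_L$, are narrow. The computation inside a layer may use more than $d$ units.

\subsection{Activation Functions and Layer Types}

We call a set or a map \emph{tame} if it is definable in the Pfaffian closure of the real field, an o-minimal structure \cite{speissegger}. This includes every finite formula in arithmetic operations, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$. Thus ReLU, sigmoid, tanh, softplus, ELU, GELU, sorting and softmax are tame. Periodic activations are not.

\begin{defn}[Library]
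A \emph{layer type} is a continuous tame map $W\times\R^n\to\R^m$, $(w,x)\mapsto\rho_w(x)$, where $W$ is a tame set of weights. A \emph{library} is a finite set of layer types, and the maps $\rho_w$ are its \emph{members}. A network is \emph{over} a library if each $\rho_l$ is either a member or an arbitrary continuous map that is injective on $f_{l-1}(\R^d)$.
\end{defn}

For example, the subnetworks with at most $s$ units, inputs included, and with activations from the list above form a library. The weights are unbounded.

We use two theorems of o-minimal geometry \cite[Chapters 8 and 9]{vdd}. First, the target of a continuous tame map has a finite partition into cells over each of which the map is tamely a product (Hardt triviality). Second, the sets in a tame family have finitely many homeomorphism types, and the compact ones are polyhedra.

\subsection{Mapping Functions}

Cohomology is sheaf cohomology, with real coefficients unless stated otherwise. Local systems are real and of rank one. Let $\rho:X\to X'$ be a proper surjection with connected fibres between locally compact subsets of Euclidean spaces. The following facts come from proper base change, the Leray sequence and duality; see \cite{iversen}.

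\begin{prop}\label{prop:leray}
For a local system $\cL$ on $X$, the stalk of $\rho_*\cL$ at $y$ is $H^0(\rho^{-1}(y);\cL)$. In particular $\rho_*\rho^*\cL'=\cL'$. The map $H^1(X';\rho_*\cL)\to H^1(X;\cL)$ is injective, and its image consists of the classes that vanish on every fibre. The set of $y$ such that a given class is nonzero on $\rho^{-1}(y)$ is closed. The same holds with integer coefficients.
\end{prop}

\begin{prop}\label{prop:transfer}
Suppose that $X$ and $X'$ are connected open subsets of $\R^d$ and that $\rho$ has degree $\pm1$. There is a transfer $\rho_!:H^1(X;\rho^*\cL')\to H^1(X';\cL')$ with $\rho_!\rho^*=\mathrm{id}$, and likewise with integer coefficients. It commutes with restriction to open subsets of $X'$. If $E'$ and $E=\rho^{-1}(E')$ are compact and tame, there is also a relative transfer
\[
\rho_!:H^1(X,X\setminus E;\rho^*\cL')\to H^1(X',X'\setminus E';\cL'),
\]
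again a left inverse of $\rho^*$. Duality identifies it, up to sign, with the map $H_{d-1}(E;\rho^*\cL')\to H_{d-1}(E';\cL')$.
\end{prop}

\subsection{Connectivity of Decision Regions}

The decision region of a class is the set of inputs at which its score is strictly the largest.

\begin{thm}[\cite{nmh}]\label{thm:nmh}
A pyramidal network with hidden weight matrices of full rank, whose activations are increasing homeomorphisms of $\R$, has connected decision regions.
\end{thm}

\begin{defn}[Preserving connectivity]\label{def:pres}
A continuous map $f:\R^d\to\R^n$ \emph{preserves connectivity} if at least one of the following holds:

(a) every fibre of $f$ is connected;

(b) the preimage of every open box is connected.

The empty set counts as connected.
\end{defn}

Every open box is a decision region of some affine readout. Hence any guarantee that leaves the readout free, and whose hypotheses pass to truncations of the network, forces (b) for all feature maps. Theorem~\ref{thm:nmh} is of this kind, and so are the weight conditions for ReLU in \cite{lp}.

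Pulling connected sets back requires some such property. Theorem 18 of \cite{lp} states that, for bijective activations, a decision region is connected whenever its image in the output space is open and connected. This fails as stated. Four leaky ReLU units compute the scores $(|x_1|+x_2-1,\,x_2)$, whose first region $\{|x_1|>1\}$ is disconnected and maps onto an open half-plane. We use no result of \cite{lp} below.

\section{Main Theoretical Results}

\subsection{Notations}

Unless stated otherwise, $d\ge3$ and $n=d-1$. We represent a class $\alpha\in H^1(X;\Z)$ by a map from $X$ to the circle. For $t>0$, let $\cL_t^\alpha$ be the pullback of the local system on the circle with monodromy $t$. Then $\cL_s^\alpha\otimes\cL_t^\alpha=\cL_{st}^\alpha$, and $\cL_1^\alpha$ is constant. We omit $\alpha$ when it is clear.

Let $X\subset\R^d$ be open and let $t_1\cdots t_n=1$. Suppose that the classes $a_j\in H^1(X;\cL_{t_j}^\alpha)$ vanish outside a compact set. Choose a compactly supported lift $\tilde a_1$ of $a_1$. For $\gamma\in H^1(X)$ put
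\[
I(\gamma;a_1,\dots,a_n)=\int_X\gamma\cup\tilde a_1\cup a_2\cup\dots\cup a_n .
\]
Two lifts differ by the coboundary of a section defined outside a large compact set. Since $n\ge2$ and $a_2$ vanishes there, $I$ does not depend on the lift. Pulling back by a proper map of degree $\pm1$ changes $I$ at most by a sign.

\subsection{Theoretical Results}

We first attach two integers to a library, and then build a solid that is large compared with both.

\begin{lem}\label{lem:const}
Each library has integers $b$ and $h$ with the following property. For every member $\rho:\R^d\to\R^m$ there is a finite partition of $\R^m$ into cells $S$ such that each component of $\rho^{-1}(S)$, called a \emph{piece}, is tamely a product $S\times\Phi$ on which $\rho$ is the projection. Moreover:

(i) The sum of $\dim H^1(\Phi;\cL_\Phi)$ over the pieces with compact $\Phi$ is at most $b$, for any local systems $\cL_\Phi$.

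(ii) Let $E'$ be the image of the closure of a union of pieces, and let $E$ be a union of components of $\rho^{-1}(E')$. Suppose that $T\in\{E,E'\}$ is compact, that $\alpha\in H^1(T;\Z)$, and that $t>0$ is rational with numerator greater than $h$ in lowest terms. Then
\[
\dim H_i(T;\cL^\alpha_t)=\dim H_i(T;\cL^\alpha_\tau)
\]
for all $i$ and all but finitely many $\tau>0$.
\end{lem}

\begin{proof}
For each layer type, apply Hardt triviality to $(w,x)\mapsto(w,\rho_w(x))$, using a cell decomposition that is cylindrical over $W$. Its slices at $w$ give the cells and pieces of $\rho_w$. Only finitely many spaces $\Phi$ occur. Triangulate the compact ones, and let $b$ bound the total number of their edges, counted once for each piece. This gives (i).

The pieces form finitely many tame families indexed by $w$. So do the sets $E'$ and $\rho^{-1}(E')$. Hence the compact sets $T$ have finitely many homeomorphism types, and each has a triangulation with at most $\nu$ simplices, where $\nu$ depends only on the library. Put $h=\nu!$.

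The boundary matrices with coefficients in $\cL^\alpha_\tau$ have entries $0$ or $\pm\tau^k$ with $k\in\Z$. Each minor is therefore an integer Laurent polynomial whose coefficients have absolute value at most $h$, whatever $\alpha$ is. By the rational root test, a nonzero minor does not vanish at $t$. So all boundary matrices have their generic rank at $t$.
\end{proof}

\begin{lem}\label{lem:solid}
For all $h$ and $N$ there are positive rationals $t_1,\dots,t_n\ne1$, with product $1$ and numerators greater than $h$, and a compact connected smooth domain $K\subset\R^d$ with connected boundary, with the following properties. The group $H^1(K;\Z)$ is infinite cyclic, with generator $\alpha_0$. There are classes $a_{jk}\in H^1_c(\operatorname{int}K;\cL^{\alpha_0}_{t_j})$, for $1\le j\le n$ and $1\le k\le N$, such that
\begin{equation}\label{eq:diag}
I(\alpha_0;a_{1k_1},\dots,a_{nk_n})=
\begin{cases}1&\text{if }k_1=\dots=k_n,\\0&\text{otherwise.}\end{cases}
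\end{equation}
\end{lem}

\begin{proof}
\emph{A model space.} Choose an integer $p>h$ and put $q=(n-1)p$. Let $(u_j,v_j)=(q+j,q+j-1)$ for $j<n$, let $(u_n,v_n)=(p,p+1)$, and let $t_j=u_j/v_j$. The product of all the $t_j$ telescopes to $1$. A product over a nonempty proper subset is greater than $1$ if it omits $t_n$, and less than $1$ otherwise.

Let $T=(\R/\Z)^n$, and let $u,v:T\to T$ multiply the $j$th coordinate by $u_j$ and $v_j$. Form $B$ by attaching the two ends of $T\times[0,1]$ to $T$ by $u$ and $v$. The segment $\{0\}\times[0,1]$ becomes a circle $\mu$, and the interval coordinate defines $\alpha_B\in H^1(B;\Z)$. With the appropriate sign of $\alpha_B$ there is an exact sequence
\[
H^{i-1}(T)\to H^i(B;\cL_\tau)\to H^i(T)\xrightarrow{\;u^*-\tau v^*\;}H^i(T).
\]
The maps $u^*$ and $v^*$ are diagonal in the basis of products of the $dx_j$.

Taking $\tau=t_j$ gives a class $e_j\in H^1(B;\cL_{t_j})$ that restricts to $dx_j$. The cohomology of $\mu$ with coefficients in $\cL_{t_j}$ is zero, so $e_j$ is a class of the pair $(B,\mu)$. Since $\prod u_j=\prod v_j$, the cylinder $T\times[0,1]$ is a $d$-cycle. The class $\omega=\alpha_B\cup e_1\cup\dots\cup e_n$ takes the nonzero value $\pm\prod u_j$ on it. Taking $\tau=1$ gives $H^1(B)=\R\alpha_B$ and $H^i(B)=0$ for $2\le i\le d-2$.

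The group $\pi_1(B)$ is generated by $\mu$ and commuting elements $x_j$, and $\mu$ conjugates $x_j^{v_j}$ to $x_j^{u_j}$. As $|u_j-v_j|=1$, it is normally generated by $\mu$. Attach a disc $D$ along $\mu$. The resulting space $\hat B$ is simply connected and has no rational homology in degrees $1,\dots,d-2$. By the rational Hurewicz theorem \cite{serre}, the map $\pi_d(\hat B)\otimes\mathbb{Q}\to H_d(\hat B;\mathbb{Q})$ is onto. So there is a map $\varphi:S^d\to\hat B$ with $\varphi^*\omega\ne0$, where we regard $\omega$ as an element of $H^d(B,\mu)=H^d(\hat B)$.

\emph{A connected submanifold.} Make $\varphi$ transverse to the centre $o$ of $D$. Then $\Gamma=\varphi^{-1}(o)$ is a closed oriented submanifold of codimension two, and $\varphi$ maps its complement to $\hat B\setminus\{o\}\simeq B$. We change $\varphi$ by a homotopy so that $\Gamma$ is connected.

The group $\pi_1(B)$ is generated by finitely many conjugates of $\mu$. For each of them, add to $\varphi$ a null-homotopic summand. This summand is a linear projection $S^d\to D$, joined to the base point along the conjugating path. It adds to $\Gamma$ a small sphere whose meridian maps to the chosen conjugate. So we may assume that $\pi_1(S^d\setminus\Gamma)\to\pi_1(B)$ is onto.

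By this surjectivity, two components of $\Gamma$ can be joined by an embedded arc whose image can be deformed into $\operatorname{int}D$ without crossing $o$. Perform this deformation on $\varphi$. Near the arc, $\varphi$ is now a map to $\operatorname{int}D\cong\R^2$. We can change it in a thin ball around the arc so that $\Gamma$ is replaced by its oriented band sum along the arc. The homotopy class of $\varphi$ is unchanged. Surjectivity is retained, because loops can be chosen to miss the arc when $d\ge3$. Repeating this makes $\Gamma$ connected.

\emph{Taking copies.} By Alexander duality, $H^1(S^d\setminus\Gamma;\Z)$ is infinite cyclic. It is generated by $\varphi^*\alpha_B$, which takes the value $\pm1$ on a meridian. The classes $e_j$ pull back to compactly supported classes on $S^d\setminus\Gamma$, and their product with $\varphi^*\alpha_B$ has nonzero integral. Represent them by compactly supported forms, scaled so that the integral is $1$.

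Take the connected sum of $N$ copies of $(S^d,\Gamma)$ along small balls that are centred on $\Gamma$ and miss these supports. Let $K$ be the complement of a thin open tubular neighborhood of the resulting submanifold, and place the point at infinity on that submanifold. Let $a_{jk}$ be the $j$th class in the $k$th copy. Different copies have disjoint supports, which gives \eqref{eq:diag}.
\end{proof}

For $d=3$ there is an explicit choice. Take the exterior of the connected sum of $N$ twist knots with $2p(p+1)$ half-twists each. The Alexander polynomial of one summand is $(p\tau-p-1)((p+1)\tau-p)$. Its roots are simple, so cup product with $\alpha_0$ is nonzero on the twisted $H^1$ at either root, and duality gives \eqref{eq:diag}.

We next study one layer, restricted to the part of the space that matters.

\begin{defn}[Stage]
A \emph{stage} consists of a member $\rho:\R^d\to\R^m$ of the library with $m\le d$, a connected open set $X\subset\R^d$, and a compact subset $C'$ of $X'=\rho(X)$. We require that $X'$ is locally compact and that $\rho:X\to X'$ is proper with connected fibres. Put $C=X\cap\rho^{-1}(C')$. A class on $X$ is \emph{interior} if it vanishes on $X\setminus C$, and likewise on $X'$. A piece of $\rho$ is \emph{inner} if it is contained in $C$.
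\end{defn}

In a stage, fibres and preimages refer to the restriction of $\rho$ to $X$. The set $X$ need not be tame, and it may cut the pieces into arbitrarily many parts. The next lemma shows that these parts do not matter.

\begin{lem}\label{lem:fibre}
In a stage, an interior class $a\in H^1(X;\cL)$ vanishes on every fibre that does not lie in an inner piece. Among the interior classes, those that vanish on all fibres form a subspace of codimension at most $b$.
\end{lem}

\begin{proof}
A fibre is compact and connected, and it is open in the corresponding fibre of $\rho$ on $\R^d$. It is therefore a slice $\{y\}\times\Phi$ of a piece $S\times\Phi$. In particular, a slice that meets $X$ lies in $X$.

Fix a piece. The set $S^*$ of those $y\in S$ whose slice lies in $X$ is open in $S$. By homotopy invariance, on each component of $S^*$ the class $a$ vanishes either on all slices or on none. Suppose that it vanishes on none over a component $S^{**}$. Then these slices lie in $C$, because $a$ is interior. Since $C$ is a compact subset of $X$, the closure of $S^{**}$ in $S$ is contained in $S^*$. So $S^{**}$ is open and closed in the connected set $S$, and the piece is inner.

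Thus $a$ vanishes on all fibres as soon as it vanishes on one slice of each inner piece. By Lemma~\ref{lem:const}(i), this imposes at most $b$ linear conditions.
\end{proof}

\begin{lem}\label{lem:degree}
In a stage, either $X'$ has covering dimension less than $d$, or $X'$ is open in $\R^d$ and $\rho:X\to X'$ has degree $\pm1$. In the second case we call the stage \emph{full}.
\end{lem}

\begin{proof}
If $X'$ has dimension $d$, then $m=d$ and $X'$ has an interior point. So $X'$ contains a point $y$ of a $d$-dimensional cell $S$. The fibre over $y$ is a slice of a piece $S\times\Phi\subset\R^d$, and dimension forces $\Phi$ to be a point. Hence $y$ has one preimage, at which $\rho$ is a local homeomorphism.

Being locally compact and connected, $X'$ is closed in some connected open set $\Omega\subset\R^d$. The map $X\to\Omega$ is proper and has degree $\pm1$. It is therefore onto, and $X'=\Omega$.
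\end{proof}

The following lemma is where the large numerator is used.

\begin{lem}\label{lem:descent}
In a full stage, let $\alpha'\in H^1(X';\Z)$, and let $t>0$ be rational with numerator greater than $h$. Then every interior class in $H^1(X;\rho^*\cL_t^{\alpha'})$ is the pullback of an interior class.
\end{lem}

\begin{proof}
Let $E'\subset C'$ be the image of the closure of the union of the inner pieces, and let $E\subset C$ be its preimage in $X$. The set $E$ is compact, and it is open in the preimage of $E'$ in $\R^d$. So Lemma~\ref{lem:const}(ii) applies to $E$ and $E'$.

For $\tau>0$, let $\kappa(\tau)$ be the dimension of the kernel of
\[
\rho_!:H^1(X,X\setminus E;\cL_\tau)\to H^1(X',X'\setminus E';\cL_\tau).
\]
This map is a left inverse of $\rho^*$. Hence $\kappa(\tau)=0$ exactly when $\rho^*$ is onto, and Proposition~\ref{prop:transfer} gives
\begin{equation}\label{eq:kappa}
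\kappa(\tau)=\dim H_{d-1}(E;\cL_\tau)-\dim H_{d-1}(E';\cL_\tau).
\end{equation}

We first show that $\kappa(1)=0$. By excision, the map $H^1(X,X\setminus E)\to H^1(X)$ factors through $H^1(\R^d)=0$. So every relative class is the coboundary of a locally constant function on $X\setminus E$. The fibres are connected, so this function comes from $X'\setminus E'$. Thus $\rho^*$ is onto.

Let $M$ be the mapping cylinder of $E\to E'$. Since $E'$ is a compact polyhedron in $\R^d$, we have $H_d(E';\cL_\tau)=0$, and therefore $\kappa(\tau)=\dim H_d(M,E;\cL_\tau)$. The pair $(M,E)$ has the homotopy type of a finite CW pair, whose boundary matrices are Laurent polynomials in $\tau$. So $\kappa(1)=0$ implies $\kappa(\tau)=0$ for all but finitely many $\tau$. By \eqref{eq:kappa} and Lemma~\ref{lem:const}(ii), $\kappa(t)=0$.

Now let $a$ be interior, and put $a^\flat=a-\rho^*\rho_!a$. By Lemma~\ref{lem:fibre} and Proposition~\ref{prop:leray}, the restriction of $a$ to $X\setminus E$ is a pullback. So $a^\flat$ vanishes on $X\setminus E$ and comes from $H^1(X,X\setminus E;\cL_t)$. As $\kappa(t)=0$, it is a pullback. But $\rho_!a^\flat=0$, so $a^\flat=0$. Finally, $\rho_!a$ is interior because the transfer commutes with restriction.
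\end{proof}

Lemma~\ref{lem:descent} assumes that the local system already lives on $X'$. The next lemma will supply such a local system, and it also excludes a loss of dimension.

\begin{lem}\label{lem:local}
In a stage, let $\alpha\in H^1(X;\Z)$, and let $t_1,\dots,t_n\ne1$ be positive with product $1$. Suppose that the classes $a_j\in H^1(X;\cL_{t_j}^\alpha)$ are interior and vanish on all fibres, and that $I(\alpha;a_1,\dots,a_n)\ne0$. Then the stage is full, and
\[
I(\rho^*\rho_!\alpha;a_1,\dots,a_n)=I(\alpha;a_1,\dots,a_n).
\]
\end{lem}

\begin{proof}
Let $Y'\subset X'$ be the open set of points on whose fibres $\alpha$ vanishes, and let $Y=\rho^{-1}(Y')$. By Proposition~\ref{prop:leray}, on $Y$ we have $\alpha=\rho^*\beta$ and $a_j=\rho^*a_j'$, with $\beta\in H^1(Y';\Z)$ and $a_j'\in H^1(Y';\cL^\beta_{t_j})$.

A fibre over a point outside $Y'$ contains a loop on which $\alpha$ is nonzero. Since $t_1$ is positive and different from $1$, the system $\cL^\alpha_{t_1}$ has no nonzero section on that fibre. Hence $\mathcal{F}=\rho_*\cL^\alpha_{t_1}$ is the extension by zero of $\cL^\beta_{t_1}$ from $Y'$ to $X'$.

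The class $a_1$ comes from a class in $H^1(X';\mathcal{F})$. That class vanishes on $X'\setminus C'$, by the injectivity in Proposition~\ref{prop:leray} applied over this open set. It therefore has a lift
\[
\xi\in H^1_c(X';\mathcal{F})=H^1_c(Y';\cL^\beta_{t_1}).
\]
Then $\rho^*\xi$ gives a lift of $a_1$ with compact support in $Y$. For every $\gamma\in H^1(X)$ we obtain
\begin{equation}\label{eq:loc}
I(\gamma;a_1,\dots,a_n)=\int_Y\gamma\cup\rho^*(\xi\cup a_2'\cup\dots\cup a_n').
\end{equation}
For $\gamma=\alpha$, the integrand is pulled back from $H^d_c(Y')$. This group is zero if $\dim X'<d$, so the stage is full by Lemma~\ref{lem:degree}. On $Y$ we have $\rho^*\rho_!\alpha=\rho^*\rho_!\rho^*\beta=\alpha$, and \eqref{eq:loc} gives the claimed equality.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $d\ge3$ and fix a library. There is a compact connected smooth domain $K_1\subset\R^d$ with connected boundary for which the following holds. Let $K_2=\{x:\dist(x,K_1)=r\}$, where $r>0$ is smaller than the width of an outer tubular collar of $\partial K_1$. Consider a narrow network over the library, of any depth $L$, all of whose feature maps preserve connectivity. If $f_L(K_1)$ and $f_L(K_2)$ are disjoint, then $n_1=\dots=n_L=d$, and no simply connected open set contains $f_L(K_1)$ and misses $f_L(K_2)$.

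In particular, no such network classifies the two connected classes $K_1$ and $K_2$ correctly.
\end{thm}

\begin{proof}
Take $b$ and $h$ from Lemma~\ref{lem:const}, choose $N>nb$, and let $K_1$ be the domain of Lemma~\ref{lem:solid}. Put $U=\{x:\dist(x,K_1)<r\}$. Then $\partial U=K_2$, and $\alpha_0$ extends to $U$. Let $V\subset\R^{n_L}$ be any connected open set that contains $f_L(K_1)$ and misses $f_L(K_2)$. Such a set exists because the two images are disjoint and $f_L(K_1)$ is connected. We show that all widths equal $d$ and that $H^1(V;\Z)\ne0$.

\emph{Step 1: the stages.} Choose a continuous $g_L:\R^{n_L}\to[0,1]$ that vanishes on $f_L(K_1)$ and satisfies $\{g_L<1\}=V$. Define $g_{l-1}=g_l\circ\rho_l$. Let $X_0$ be the component of $U\cap\{g_0<1\}$ that contains $K_1$, and put
\[
X_l=f_l(X_0),\qquad C_l=X_l\cap\{g_l=0\}.
\]
Since $g_0=1$ on $\partial U$, the function $g_0:X_0\to[0,1)$ is proper.

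Under either condition of Definition~\ref{def:pres}, a fibre of $f_l$ that misses a compact set $Q$ lies in one component of $\R^d\setminus Q$. For (b), take a box around the image point that misses $f_l(Q)$. Now consider the fibre through a point of $X_0$. It misses $K_2$, so it lies in $U$ and is compact. If it were disconnected, the boundary of a small neighborhood of one of its closed and open parts would be a compact set separating it. So it is connected, and it lies in $X_0$.

It follows that $X_l$ is locally compact, that $g_l:X_l\to[0,1)$ is proper, and that $C_l$ is compact. Each map $\rho_l:X_{l-1}\to X_l$ is proper, and its fibres are connected because they are images of fibres of $f_l$. Thus a member $\rho_l$ of the library defines a stage, with $C'=C_l$, whenever $X_{l-1}$ is open in $\R^d$.

\emph{Step 2: the conserved structure.} We prove the following by induction on $l$:
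\begin{quote}
$X_l$ is open in $\R^d$, the map $\rho_l:X_{l-1}\to X_l$ has degree $\pm1$ if $l\ge1$, and there is $\alpha_l\in H^1(X_l;\Z)$ such that $f_l^*\alpha_l$ restricts to $\alpha_0$ on $K_1$.
\end{quote}
This is clear for $l=0$. Assume it up to $l-1$. If $\rho_l$ is injective on $X_{l-1}$, then $X_{l-1}\to X_l$ is a homeomorphism, and invariance of domain proves the claim. So let $\rho=\rho_l$ be a member of the library. Write $X=X_{l-1}$, $\alpha=\alpha_{l-1}$ and $f=f_{l-1}$.

On $K_1$ the system $f^*\cL^\alpha_{t_j}$ agrees with $\cL^{\alpha_0}_{t_j}$. Extension by zero therefore turns $a_{jk}$ into a class in $H^1(X_0;f^*\cL^\alpha_{t_j})$. It is interior because $K_1\subset C_0$. The local system is pulled back through each of $\rho_1,\dots,\rho_{l-1}$, so we may apply Lemma~\ref{lem:descent} at those that belong to the library. The others are homeomorphisms on the relevant sets. This gives interior classes $\bar a_{jk}\in H^1(X;\cL^\alpha_{t_j})$ with $f^*\bar a_{jk}=a_{jk}$.

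By Lemma~\ref{lem:fibre}, the vectors $\lambda_j\in\R^N$ for which $\bar a_j=\sum_k\lambda_{jk}\bar a_{jk}$ vanishes on all fibres of $\rho$ form a subspace $\Lambda_j$ of codimension at most $b$. We can choose $\lambda_j\in\Lambda_j$ so that
\[
P=\sum_{k=1}^N\lambda_{1k}\lambda_{2k}\cdots\lambda_{nk}\ne0 .
\]
Indeed, a generic vector of $\Lambda_j$ has at most $b$ zero coordinates. For generic $\lambda_3,\dots,\lambda_n$, the sum is a bilinear form in $(\lambda_1,\lambda_2)$ of rank at least $N-(n-2)b>2b$. Such a form cannot vanish on $\Lambda_1\times\Lambda_2$.

For $\gamma\in H^1(X;\Z)$, define the integer $c(\gamma)$ by $f^*\gamma|_{K_1}=c(\gamma)\alpha_0$. The map $f:X_0\to X$ has degree $\pm1$, and the classes $a_{jk}$ are supported in $K_1$. So \eqref{eq:diag} gives
\[
I(\gamma;\bar a_1,\dots,\bar a_n)=\pm c(\gamma)P,
\]
with a sign that does not depend on $\gamma$. Since $c(\alpha)=1$, Lemma~\ref{lem:local} applies. The stage is full and $c(\rho^*\rho_!\alpha)=1$. Taking $\alpha_l=\rho_!\alpha$ completes the induction.

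\emph{Step 3: the readout.} All widths equal $d$, and $X_L$ is an open subset of $V$. It is also closed in $V$, because $g_L$ is proper on it. Hence $X_L=V$, and $\alpha_L$ is a nonzero element of $H^1(V;\Z)$. A correct affine readout would provide an open half-space as $V$, which is impossible.
\end{proof}

The same solid works for all weights and all depths. We may also enlarge $K_2$ to any set containing it, for instance to all points of a large ball at distance at least $r$ from $K_1$. The restriction on widths can be replaced by a condition on decision regions alone.

\begin{cor}\label{cor:wide}
Let $d\ge3$ and fix a library. There are disjoint compact connected classes $K_1,K_2\subset\R^d$ with the following property. Suppose that a network of any depth and any widths, whose layers are members of the library or homeomorphisms, classifies them correctly. Then some affine readout on one of its hidden layers has a disconnected decision region.
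\end{cor}

\begin{proof}
Enlarge the library by composing its layer types on both sides with arbitrary affine maps from and to spaces of dimension at most $d$. Take $K_1$ and $K_2$ from Theorem~\ref{thm:main} for this larger library.

Suppose that all readouts have connected regions. Then every open convex polyhedron has a connected preimage under every $f_l$. Applying this to thin neighborhoods of a segment between two points of $f_l(\R^d)$ shows that the closure of $f_l(\R^d)$ is convex.

The affine hull $A_l$ of this closure has dimension at most $d$, by induction on $l$. Indeed, the closure of $\rho_l(A_{l-1})$ has dimension at most $d$ both when $\rho_l$ is tame and when it is a homeomorphism. In affine coordinates on the spaces $A_l$, we obtain a narrow network over the larger library whose feature maps satisfy Definition~\ref{def:pres}(b). Theorem~\ref{thm:main} shows that it cannot classify $K_1$ and $K_2$.
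\end{proof}

We now show that the dimension, the finiteness of the library and the preservation of connectivity all matter. Part (iii) is a special case of a construction of Montesinos \cite{montesinos} and Edmonds \cite{edmonds}, and we include the short argument.

\begin{prop}\label{prop:sharp}
(i) Any two disjoint compact connected classes in $\R^2$ are separated by a homeomorphism followed by the Euclidean norm. Both feature maps preserve connectivity.

(ii) The classes of Theorem~\ref{thm:main} are separated by a single ReLU block $\R^d\to\R$ that preserves connectivity. Its size depends on $K_1$.

(iii) On $\R^3=\mathbb{C}\times\R$ let $\sigma(z,s)=(z^3-3z,s)$. Let $K_1\subset\R^3$ be the exterior of any smooth knot through the point at infinity, and let $K_2$ be as above. There are homeomorphisms $\varphi,\psi$ of $\R^3$ such that $|\psi\circ\sigma\circ\varphi|$ is less than $1$ on $K_1$ and greater than $1$ on $K_2$. Both decision regions are connected.
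\end{prop}

\begin{proof}
(i) A polygonal Jordan curve separates the classes, and the Schoenflies theorem carries it to the unit circle.

(ii) Take a regular neighborhood of $K_1$ in a fine triangulation, and fill in the bounded components of its complement. This gives a polyhedral domain in $U$ with connected boundary. Take the function that is $0$ on this domain, is the collar coordinate on a thin piecewise linear outer collar, and is $1$ beyond it. Its fibres are connected. It is piecewise linear, so a ReLU network computes it \cite{arora}.

(iii) The map $\sigma$ is a threefold cover branched over the lines $\ell_\pm=\{z=\pm2\}$. Let $H$ be the half-plane $\{z\in[2,\infty)\}$. Over $\R^3\setminus H$, the cover splits into one sheet and a double cover branched over $\ell_-$.

The given knot has a representative $k$ that misses $H\cup\ell_-$ and lifts to two unknots in this double cover. To find it, start with a small circle and change crossings by pushing fingers along arcs. Sliding such an arc across $\ell_-$ does not affect the resulting knot type. It does switch whether the lifted arcs join a lift of the knot to itself or to the other lift. Always choose the second option. Then each lift changes only by an isotopy.

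Pull $k$ out until it touches $\ell_+$ along a segment, and let $A$ be the remaining arc. Two lifts of $A$ close up to the connected sum of $k$ with an unknot. The third lift is an arc. Let $\Theta$ consist of $A$, the point at infinity, and the ray of $\ell_+$ that leaves one end of $A$ away from the segment. Then $\Theta$ is an arc in $S^3$, and its preimage is a graph that collapses onto the given knot. The complement of an open regular neighborhood of $\Theta$ is thus a ball $D\subset\R^3$, and $\sigma^{-1}(D)$ is the exterior of the knot. Let $\psi$ carry $D$ to the unit ball, and let $\varphi$ carry $\{x:\dist(x,K_1)\le r/2\}$ to $\sigma^{-1}(D)$.
\end{proof}

So in $\R^3$, one fixed library learns all our examples at width three, even with connected final regions. It does so through a hidden layer that does not preserve connectivity, and by Theorem~\ref{thm:main} this is unavoidable.

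A guarantee that is not obtained layer by layer can be complete. The following is a standard property of Voronoi regions, which we record for comparison.

\begin{prop}\label{prop:paths}
Let $\gamma_1,\dots,\gamma_M$ be pairwise disjoint polygonal paths in $\R^d$. The classifier with scores $-\dist(x,\gamma_m)$ has connected decision regions. Any pairwise disjoint compact connected classes are classified correctly by some classifier of this form.
\end{prop}

\begin{proof}
Moving straight toward a nearest point of $\gamma_m$ decreases the distance to $\gamma_m$ at least as fast as any other distance. So each point of the $m$th region is joined to $\gamma_m$ within that region. If the classes are at mutual distance greater than $3\delta$, choose $\gamma_m$ in the $\delta$-neighborhood of the $m$th class so that it passes within $\delta$ of each point of that class.
\end{proof}

\section{Conclusion}

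Earlier work guarantees connected decision regions by making each hidden layer of a pyramidal network preserve connectivity. We have shown that in dimension three and above this approach cannot reach all connected classes, whichever finite set of tame layers is used and however deep the network is. A complete architecture of this kind must have single layers whose size grows with the data. Otherwise the guarantee must be obtained by a different principle, as in Proposition~\ref{prop:paths}. Our proof gives no useful rate for the required layer size, and it does not cover periodic activations. We also do not know whether some fixed library, freed from preserving connectivity, separates all disjoint compact classes at width $d$.

\end{document}
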